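# Matching persistence diagrams by labelling them one at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang gave two quadtree estimates of the 1-Wasserstein distance between persistence diagrams. One is an $L_1$-distance between vectors computed separately for each diagram. The other is the cost of an actual matching, recomputed for each pair. We show that a single estimate can be both. Using shared randomness, we label the points of each finite diagram without looking at any other diagram, and we match two diagrams by pairing equal labels. For the $L_1$ ground metric, the cost of this matching is exactly the $L_1$-distance between two vectors with at most two nonzero entries per point. For each fixed pair of diagrams, the expected cost is $O(\log(2+\beta))$ times the 1-Wasserstein distance, where $\beta$ is the smaller of their maximal Betti numbers. This bound does not involve the spread or the total number of points. A theorem of Gartland and Ostrovskii implies that its dependence on $\beta$ is optimal up to a constant factor. The same construction orders every $k$-point multiset in the plane so that matching by rank is an $O(\log k)$-approximation of optimal transport in expectation.

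## 1 Introduction

An optimal matching between two persistence diagrams tells us how far apart they are, and also which feature of one corresponds to which feature of the other. In a collection of diagrams, these correspondences need not agree. Following optimal matchings around a cycle of diagrams can bring a feature back to a different feature, as in the monodromy studied in [6].

Chen and Wang [8] approximate the 1-Wasserstein distance with a randomly shifted quadtree in which the cells meeting the diagonal are treated specially. Their *$L_1$-embedding* turns each diagram into a vector of weighted cell counts. Their *modified flowtree* builds a greedy bottom-up matching and returns its true cost. For diagrams with $n$ points and spread $\Delta$, both take $O(n\log\Delta)$ time and have expected approximation factor $O(\log\Delta)$. The two are presented as a trade-off: the vectors suit search and learning, while the matching is much more accurate in experiments.

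This paper asks whether one has to choose. *Can we label the points of each diagram, once and on its own, so that pairing equal labels gives a good matching between any two diagrams?* Such matchings automatically agree around cycles, and their cost is computed coordinate by coordinate.

For equal-size point sets on a line, sorting does this perfectly. Greedy quadtree matchings do not, however ties are broken. If $p,q,z$ lie in a cell that misses the diagonal, the greedy matchings along $\{p,q\}\to\{q,z\}\to\{z,p\}\to\{p,q\}$ fix the common point at each step, so their composition exchanges $p$ and $q$. A labelling must therefore sometimes relabel points that have not moved, and the difficulty is to keep these changes from multiplying down the tree.

**Related work in optimal transport and assignment.** Quadtree embeddings go back to [7, 12], and flowtree to [2]. Bounds in terms of the number of points appear in [1, 2, 3, 9]. In particular, Chen, Jayaram, Levi and Waingarten [9] prove a factor $\tilde O(\log n)$ for flowtree, and we borrow their idea of charging a point its average distance to the points of its cell. Bate and Garcia Pulido [4] embed diagrams of bounded size into Hilbert space. These works produce either a vector whose distances are not matching costs, or a matching computed from both inputs.

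Two lines of work are closer to our question. Correlated sampling [7, 13], developed further by Li and Anantharam [14], selects *one* random point from each distribution on a planar grid, with an $O(\log\Delta)$ loss for every pair. A labelling must select all the points, without repetition. Berger, Kuszmaul, Polak, Tidor and Wein [5] study this for the uniform metric, under the name of memoryless worker-task assignment. There, random preferences give $O(\log k)$ expected label changes when one of $k$ points is replaced. Our rule inside a single cell is a variant of that idea. From online matching [11, 15] we take the device of making the ratio between consecutive scales exceed the logarithm of the degree of the tree. We know of no earlier labelling with a logarithmic guarantee for diagrams or planar point sets.

**New work.** We consider finite diagrams with finite coordinates and the $L_1$ ground metric. Approximation factors hold in expectation, for each fixed pair, over randomness shared by all diagrams. Let $\beta(P)$ be the maximal Betti number of $P$, that is, the largest number of its features alive at one time.

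- In Section 3 we give a labelling with factor $O(\log(2+\min\{\beta(P),\beta(Q),\Delta\}))$ (Theorem 4). The cost of its matching is exactly an $L_1$-distance, and an $n$-point diagram has at most $2n$ nonzero coordinates, against $O(n\log\Delta)$ in [8]. The factor is constant whenever one of the two diagrams has bounded Betti numbers. It is also constant whenever the distance is a fixed fraction of the total persistence of one of them.
- The same procedure sorts $k$-point multisets in the plane with factor $O(\log k)$ (Theorem 5).
- In Section 4 we deduce from [10] that no labelling has a better order of growth in $\beta$. We also show that no labelling has a deterministic guarantee, or a guarantee for any moment above the first.

## 2 Preliminaries

We write $\|\cdot\|$ for the $L_1$ norm of the plane. Other norms change approximation factors only by constants. The letter $C$ denotes an absolute constant that may change from line to line, and $\log$ has base 2. Points of multisets are counted with multiplicity, and $X+p$ and $X-p$ denote adding and removing one copy of $p$.

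### 2.1 Persistence diagrams and labellings

A *persistence diagram* is a finite multiset of points $p=(b,d)\in\mathbb R^2$ with $b<d$. The *bar* of $p$ is $[b,d)$. Its *persistence* $\mathrm{pers}(p)=d-b$ is its distance to the diagonal $\mathcal L$, attained at the projection $\pi(p)$. Note that $\mathrm{pers}$ is 1-Lipschitz. We put $\mathrm{Pers}(P)=\sum_{p\in P}\mathrm{pers}(p)$, and $\beta(P)$ is the largest number of bars of $P$ with a common point.

The *spread* $\Delta$ of one or two diagrams is their largest persistence, divided by the smallest nonzero distance between two of their points or between one of their points and $\mathcal L$. It is at most a constant times the parameter $\Delta$ in [8, Section 3.1].

**Definition 1 (1-Wasserstein distance).** An *augmented matching* $\Gamma$ of $P$ and $Q$ pairs some points of $P$ bijectively with some points of $Q$, and pairs each remaining point with its projection. Its cost is $\sum_{(p,q)\in\Gamma}\|p-q\|$. The distance $W(P,Q)$ is the least such cost.

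For planar multisets $A,B$ of equal size, the *optimal transport* distance $d_{\mathrm{OT}}(A,B)$ is the least cost of a bijection between them.

**Definition 2 (Labelling).** A *labelling* $\lambda$ gives, for every diagram, distinct labels from a fixed countable set to the points of that diagram. It induces the augmented matching of $P$ and $Q$ that pairs points with equal labels and sends all other points to the diagonal. We denote its cost by $d_\lambda(P,Q)$.

Clearly $d_\lambda\ge W$.

### 2.2 Randomly shifted grids

We use every fourth level of a randomly shifted quadtree, extended to all scales. For $i\in\mathbb Z$ let $s_i=16^i$. Draw $\xi_j$, $j\in\mathbb Z$, independently and uniformly from $\{0,\dots,15\}^2$, and put $\sigma_i=\sum_{j<i}s_j\xi_j$. The grid $G_i$ consists of the *cells* $\sigma_i+s_i(z+[0,1)^2)$, $z\in\mathbb Z^2$. We name such a cell by the pair $(i,z)$.

Each $G_i$ is uniformly shifted, and the vertical lines of the hierarchy are independent of its horizontal lines. A cell of level $i$ has diameter $2s_i$ and has 256 children. Almost surely every bounded set lies in a single cell, and we assume this from now on. Let $d_T(p,q)$ be the diameter of the smallest cell containing $p$ and $q$, with $d_T(p,p)=0$. Thus $\|p-q\|\le d_T(p,q)$.

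Following [8], a cell is *terminal* if it meets $\mathcal L$. Among the cells containing a point $p$ above the diagonal, all sufficiently large ones are terminal, and those of diameter at most $\mathrm{pers}(p)$ are not. So $p$ lies in a largest non-terminal cell, its *root* $\rho(p)$. Distinct roots are disjoint.

**Observation 3.** *If a non-terminal cell $I\times J$ contains a point $(b,d)$ with $b<d$, then $b<\sup I\le\min J\le d$. In particular, its grid has both a vertical and a horizontal line with coordinate in $(b,d]$.*

Indeed, $I$ and $J$ are disjoint intervals with $b\in I$ and $d\in J$.

## 3 Approximating 1-Wasserstein distances by labels

### 3.1 Description of the labelling

For each positive integer $a$ and each cell $u$, draw a *clock* $T(a,u)$ from the exponential distribution with mean 1. The clocks are independent of each other and of the grids. The same grids and clocks are used for all diagrams.

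**The race in a cell.** Let $A$ be a multiset in a cell $v$, and let $S$ be a set of at most $|A|$ positive integers, which we call labels. Give each child $u$ of $v$ exactly $|A\cap u|$ *seats*. Scan the pairs $(a,u)$, with $a\in S$ and $u$ a child of $v$, in increasing order of $T(a,u)$. If $a$ is still unseated and $u$ has a free seat, seat $a$ in $u$. At the end every label is seated.

**Placement.** Suppose $|S|=|A|$. To *place $S$ on $A$*, run the race in $v$, and recurse in each child with the points it contains and the labels seated in it. Once all points in a cell coincide, hand them its labels in any order. Further recursion would not change the location of any label.

**Labels and vectors.** Let $P$ be a diagram. In each root $w$ that meets $P$, place $\{1,\dots,|P\cap w|\}$ on $P\cap w$. The point that receives $a$ gets the label $(w,a)$. This defines $\lambda$.

The vector $V^P$ has two coordinates for each label. For $w=I\times J$ put $t_w=\min J$, and set
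$$V^P[w,a]=\begin{cases}(t_w-b,\ d-t_w)&\text{if }(b,d)\in P\text{ has label }(w,a),\\ (0,0)&\text{if no point of }P\text{ has that label.}\end{cases}$$

Our main results are as follows.

**Theorem 4.** *The random labelling $\lambda$ has the following properties.*

1. *Almost surely, for all diagrams $P$ and $Q$, the vector $V^P$ has at most $2|P|$ nonzero entries, and*
$$\|V^P-V^Q\|_1=d_\lambda(P,Q)\ge W(P,Q).$$
2. *For any fixed diagrams $P\neq Q$ with joint spread $\Delta$,*
$$\mathbb E\,d_\lambda(P,Q)\le C\,W(P,Q)\,\log\Big(2+\min\Big\{\beta(P),\ \Delta,\ \frac{\mathrm{Pers}(P)}{W(P,Q)}\Big\}\Big).$$
*By symmetry, the same holds with $P$ and $Q$ exchanged.*
3. *Assume unit-cost real arithmetic (including floors, logarithms and exponentials), hashing, and access to the shared random variables. Then an $n$-point diagram of spread $\Delta$ is labelled in expected time $O(n\log(2\Delta))$. Two labelled diagrams are matched in time $O(|P|+|Q|)$.*

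**Theorem 5.** *For $k\ge2$, there is a random rule listing every $k$-point multiset $A\subset\mathbb R^2$ as $(A_1,\dots,A_k)$ such that, for any two fixed $k$-point multisets $A$ and $B$,*
$$\mathbb E\sum_{a=1}^k\|A_a-B_a\|\le C\log k\cdot d_{\mathrm{OT}}(A,B).$$

Part 1 of Theorem 4 is immediate. A label held by $p\in P$ and $q\in Q$ contributes $\|p-q\|$ to $\|V^P-V^Q\|_1$. A label held by only one point contributes the persistence of that point, since both entries are nonnegative by Observation 3.

Part 3 is proved in Appendix A. For the approximation bounds, we first fix the grids (Section 3.2), then average over them (Section 3.3), and finally bring in the diagonal (Section 3.4).

### 3.2 Approximation guarantees for fixed grids

In this subsection only the clocks are random.

It helps to express the removal of a point as the addition of a label. For $p\in A$, a label *pinned at $p$* has clock $0$ for the cells containing $p$ and clock $\infty$ for all others. It is seated first at every level and ends at $p$. The other labels are then located exactly as if they were placed on $A-p$. Labels that are not pinned are *ordinary*.

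The next two lemmas share the following setting. Let $A$ be a nonempty multiset in a cell $v$, and let $S$ be a set of $|A|-1$ ordinary labels. Let $g,g'\notin S$ be two *guests*, each either ordinary or pinned at a point of $A$. We compare the *first race*, run in $v$ with $S+g$, and the *second race*, run in $v$ with $S+g'$. Let $y$ and $y'$ be the children in which these races seat $g$ and $g'$.

**Lemma 6.**

*(a) There are distinct children $y=u_0,u_1,\dots,u_r=y'$, with $r\ge0$, and distinct labels $a_1,\dots,a_r\in S$, such that $a_j$ sits in $u_j$ in the first race and in $u_{j-1}$ in the second. Every other label of $S$ sits in the same child in both races.*

*(b) $\mathbb E[r\mid y,y']\le13$.*

*(c) If the guests are pinned in different children $y\ne y'$, then*
$$\Pr[r\ge2]\le256\Big(1-\frac{|A\cap(y\cup y')|}{|A|}\Big).$$

*Proof.* Ignore children without seats, and consider the *base race*, run with $S$ alone. Exactly one child $u^*$ ends with a free seat. Put $\tau_{u^*}=\infty$. Every other child $u$ loses its last free seat at some time $\tau_u$, to some label $\ell(u)$. For such $u$, let $\mathrm{next}(u)$ be the child $z$ that minimizes $T(\ell(u),z)$ subject to
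$$\tau_u<T(\ell(u),z)<\tau_z .$$
The child $u^*$ satisfies this condition, because $\ell(u)$ was unseated until time $\tau_u$. Since $\tau$ increases along the pointers $\mathrm{next}$, they form a tree directed towards $u^*$.

(a) Add the guest $g$. The race agrees with the base race until $g$ is seated. This happens in the child $y$ that minimizes $T(g,y)$ subject to $T(g,y)<\tau_y$. From then on, the only difference in free seats and unseated labels is that $y$ has one free seat fewer. If $y=u^*$, this never matters. Otherwise it first matters at time $\tau_y$, when $\ell(y)$ is refused. The only difference is now that $\ell(y)$ is unseated, and it is eventually seated in $\mathrm{next}(y)$.

Repeating this argument shows that the first race is obtained from the base race by seating $g$ in $y$ and moving $\ell(u)$ to $\mathrm{next}(u)$, for each $u\ne u^*$ on the path from $y$ to $u^*$. The same holds for the second race and $y'$. The moves on the common part of the two paths agree. What remains is the tree path between $y$ and $y'$, and this is $u_0,\dots,u_r$.

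(b) Let $\mathcal H$ be the record of the base race: the child in which each $a\in S$ is seated, and the time $t_a$ at which this happens. The race has a given feasible record exactly when the recorded clocks have the recorded values and each other clock in the race satisfies
$$T(a,z)>\min(t_a,\tau_z).$$
These are separate conditions on separate clocks. Hence, given $\mathcal H$, the variables $T(\ell(u),z)-\tau_u$ with $\tau_z>\tau_u$ are independent exponentials with mean 1. The children $y,y'$ are determined by $\mathcal H$ and the clocks of the guests. So, given $\mathcal H$, the pointers are independent of each other and of $(y,y')$.

Suppose $\tau_z>\tau_{z'}>\tau_u$. Exchanging the clocks $T(\ell(u),z)$ and $T(\ell(u),z')$ preserves the conditional law, and maps the event $\mathrm{next}(u)=z'$ into the event $\mathrm{next}(u)=z$. Number the children $0,1,2,\dots$ in decreasing order of $\tau$. We have shown that the probability that child $j$ points to child $l<j$ is non-increasing in $l$.

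Let $H_j$ be the $j$-th harmonic number, with $H_0=0$. Since $H_l$ increases in $l$, induction on $j$ bounds the expected length of the path from child $j$ to $u^*$ by
$$1+\frac1j\sum_{l<j}H_l=H_j.$$
Therefore $\mathbb E[r\mid\mathcal H,y,y']\le2H_{255}<13$.

(c) Let $u$ be whichever of $y,y'$ has the smaller $\tau$. If $r\ge2$, then $\mathrm{next}(u)\notin\{y,y'\}$. By the conditional law found in (b), every child $z$ satisfies
$$\Pr[\mathrm{next}(u)=z\mid\mathcal H]\le1-e^{-\tau_z}.$$
To bound the mean of the right side, add a fresh ordinary label to the base race. By symmetry among the $|A|$ labels, it is seated in $z$ with probability $|A\cap z|/|A|$. It is certainly seated there if its clock for $z$ is the smallest of its 256 clocks and is less than $\tau_z$. Thus
$$\frac{|A\cap z|}{|A|}\ge\frac{\mathbb E[1-e^{-256\tau_z}]}{256}\ge\frac{\mathbb E[1-e^{-\tau_z}]}{256}.$$
Summing over $z\notin\{y,y'\}$ proves (c). ∎

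A disturbance in a cell thus reaches at most 14 children on average, and each child is 16 times smaller. This makes the total disturbance summable.

**Lemma 7.** *Let $f$ and $f'$ give the locations of the labels when $S+g$ and $S+g'$, respectively, are placed on $A$. Put $D=\sum_{a\in S}\|f(a)-f'(a)\|$. Then*
$$\mathbb E D\le104\ \mathbb E\,d_T\big(f(g),f'(g')\big).$$

*Proof.* We use induction on the number of levels below $v$ needed to separate all distinct points of $A$. If all points coincide, both sides vanish.

Otherwise, condition on the clocks $\mathcal C$ of the children of $v$. The clocks of smaller cells are independent of $\mathcal C$. Put $a_0=g$ and $a_{r+1}=g'$. By Lemma 6(a), there are sets $S_j\subseteq S$ such that $u_j$ receives $S_j+a_j$ in the first race and $S_j+a_{j+1}$ in the second. So the induction hypothesis applies in $u_j$, with guests $a_j$ and $a_{j+1}$. All other children receive the same labels in both races and contribute nothing.

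If $r=0$, the induction hypothesis in $u_0$ gives the claimed inequality conditionally on $\mathcal C$.

If $r\ge1$, then $d_T(f(g),f'(g'))=\operatorname{diam}v$. Each of $a_1,\dots,a_r$ moves by at most $\operatorname{diam}v$. The labels of each $S_j$ contribute at most $104\operatorname{diam}u_j=6.5\operatorname{diam}v$ in expectation. Hence
$$\mathbb E[D\mid\mathcal C]\le\big(r+6.5(r+1)\big)\operatorname{diam}v. \tag{1}$$
The event $r\ge1$ is the event $y\ne y'$. By Lemma 6(b), the mean of the coefficient in (1), conditioned on this event, is at most $13+6.5\cdot14=104$. ∎

Write $\operatorname{avg}(p,A)=\frac1{|A|}\sum_{q\in A}d_T(p,q)$.

**Corollary 8.** *Let $p\in A$, and let $a\notin S$ be ordinary. Let $f$ place $S+a$ on $A$, and let $f'$ place $S$ on $A-p$. Then*
$$\mathbb E\Big[\|f(a)-p\|+\sum_{c\in S}\|f(c)-f'(c)\|\Big]\le105\operatorname{avg}(p,A).$$

*Proof.* Apply Lemma 7 with $g=a$ and with $g'$ pinned at $p$. By symmetry among the ordinary labels, $f(a)$ is uniformly distributed on $A$. ∎

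We now move one point. Let $X$ be a finite planar multiset, let $p\ne p'$, and put $A=X+p+p'$. Let $v$ be the smallest cell containing $p$ and $p'$, and let $u\ni p$ and $u'\ni p'$ be its children.

Take any cell $w\supseteq v$, and place one set of ordinary labels on both $(X+p)\cap w$ and $(X+p')\cap w$. Let $Z$ be the expected sum, over the labels, of the distance between their two locations. The races above $v$ have the same seat counts for both inputs. So the placements agree outside $v$ and send the same set $S$ to $v$, with $|S|=|A\cap v|-1$. By symmetry among labels, $Z$ depends neither on $w$ nor on the label set.

**Lemma 9.** *We have $Z\le104\operatorname{diam}v$, and also*
$$Z\le\|p-p'\|+105\big(\operatorname{avg}(p,A\cap u)+\operatorname{avg}(p',A\cap u')\big)+C\Big(1-\frac{|A\cap(u\cup u')|}{|A\cap v|}\Big)\operatorname{diam}v .$$

*Proof.* Condition on $S$. Inside $v$, the two placements are those on $A\cap v$ with a guest pinned at $p'$ and with a guest pinned at $p$. The first bound is therefore Lemma 7.

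For the second, condition on the clocks of the children of $v$, and apply Lemma 6(a). If $r=1$, a single label $a$ passes from $u$ to $u'$. Bound its displacement by its distance to $p$ before the move, plus $\|p-p'\|$, plus its distance to $p'$ after the move. Corollary 8, applied in $u$ and in $u'$, then bounds the conditional expected cost by the first two terms.

If $r\ge2$, then (1) and $r\le255$ bound the conditional expected cost by $C\operatorname{diam}v$. Lemma 6(c) bounds the probability of this case and gives the last term. ∎

### 3.3 Averaging over the shifts

We keep the notation of Lemma 9 and let the grids be random, so that $v$ and $Z$ are random variables.

**Lemma 10.** *Suppose that $p$ and $p'$ differ in only one coordinate, and put $\varepsilon=\|p-p'\|$. For every $k\ge2$,*
$$\mathbb E\big[Z\cdot\mathbf 1\{|A\cap v|\le k\}\big]\le C\varepsilon\log k .$$

*Proof.* By symmetry, assume $p=(b,d)$ and $p'=(b+\varepsilon,d)$. Condition on all horizontal lines. For $t\in(b,b+\varepsilon]$, let $G^t$ be the hierarchy with these horizontal lines and with vertical lines at $t+s_i\mathbb Z$ on level $i$. Let $u_i^t$ and $u_i'^{\,t}$ be its level-$i$ cells containing $p$ and $p'$. They are disjoint. Put
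$$m_i=|A\cap u_i^t|,\qquad m_i'=|A\cap u_i'^{\,t}|,\qquad n_i=m_i+m_i' .$$
For fixed $t$, these are non-decreasing sequences of positive integers. Define
$$\phi_i(t)=\mathbf 1\{n_i\le k\}\bigg[\Big(1-\frac{n_i}{n_{i+1}}\Big)+\sum_{j\le i}16^{\,j-i}\Big(\Big(1-\frac{m_{j-1}}{m_j}\Big)+\Big(1-\frac{m'_{j-1}}{m'_j}\Big)\Big)\bigg].$$

Every non-decreasing sequence $(c_j)$ of positive integers satisfies
$$\sum_{j:\,c_{j-1}\le k}\Big(1-\frac{c_{j-1}}{c_j}\Big)\le1+\ln k .$$
Indeed, the terms with $c_j\le k$ are bounded by the telescoping terms $\ln(c_j/c_{j-1})$, and there is at most one other term. Exchanging the order of summation now gives
$$\sum_i\phi_i(t)\le C\log k\qquad\text{for every }t. \tag{2}$$

Return to the true grids. Suppose that $u$ and $u'$ have level $i$ and that $|A\cap v|\le k$. Then $G_i$ has a vertical line at some $t\in(b,b+\varepsilon]$. For this $t$, the true hierarchy agrees with $G^t$ on all levels $j\le i$. Hence $u=u_i^t$, $u'=u_i'^{\,t}$, $n_i\le k$, and
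$$\operatorname{avg}(p,A\cap u)=\sum_{j\le i}2s_j\,\frac{m_j-m_{j-1}}{m_i}\le2s_i\sum_{j\le i}16^{\,j-i}\Big(1-\frac{m_{j-1}}{m_j}\Big).$$
The same holds for $p'$.

The horizontal side of $v$ has length $s_{i+1}$ and contains $b$, $t$ and $b+\varepsilon$. So $u_{i+1}^t$ and $u_{i+1}'^{\,t}$ have horizontal sides $[t-s_{i+1},t)$ and $[t,t+s_{i+1})$, and together they cover $v$. Thus $|A\cap v|\le n_{i+1}$, and Lemma 9 gives $Z\le\varepsilon+Cs_i\phi_i(t)$.

In all cases, therefore,
$$Z\cdot\mathbf 1\{|A\cap v|\le k\}\le\varepsilon+C\sum_i\sum_t s_i\,\phi_i(t),$$
where the inner sum is over the vertical lines of $G_i$ in $(b,b+\varepsilon]$. Since $G_i$ is uniformly shifted with spacing $s_i$, the inner sum has expectation $\int_b^{b+\varepsilon}\phi_i(t)\,dt$. The lemma follows from (2). ∎

*Proof of Theorem 5.* Place $\{1,\dots,k\}$ on the multiset, starting from any cell that contains it. The starting cell does not matter, because a race in which only one child has seats passes all labels to that child.

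Transform $A$ into $B$ along an optimal bijection, changing one coordinate of one point at a time. The lengths of these moves sum to $d_{\mathrm{OT}}(A,B)$. Apply Lemma 10 to each move with $k+1$ in place of $k$, so that the indicator is always 1. The triangle inequality finishes the proof. ∎

### 3.4 Handling the diagonal

By part 1 of Theorem 4, $d_\lambda$ satisfies the triangle inequality. It therefore suffices to bound the cost of deleting, inserting and moving one point. Below, $X$ is a diagram and $p,p'$ lie above the diagonal.

**Lemma 11.** *For fixed grids, the expectation of $d_\lambda(X+p,X)$ over the clocks is at most $\mathrm{pers}(p)+105\operatorname{diam}\rho(p)$. Over grids and clocks together, it is at most $C\,\mathrm{pers}(p)$.*

*Proof.* Put $h=\mathrm{pers}(p)$. Only the root $\rho(p)$ is affected, and it loses its largest label $a$. The point $f(a)$ carrying this label goes to the diagonal, at cost at most $h+\|f(a)-p\|$. Corollary 8 gives the first claim.

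By Observation 3, the level-$i$ cell of $p$ is non-terminal with probability at most $\min(1,h/s_i)^2$. Hence
$$\mathbb E\operatorname{diam}\rho(p)\le\sum_i2s_i\min(1,h/s_i)^2\le5h. \qquad ∎$$

**Lemma 12.** *Put $h=\mathrm{pers}(p)$. Suppose that $p$ and $p'$ differ in only one coordinate, by $\varepsilon\in(0,h/2]$. Suppose also that at most $k$ points of $X+p+p'$ lie within distance $h/4$ of $p$, where $k\ge2$. Then*
$$\mathbb E\,d_\lambda(X+p,X+p')\le C\varepsilon\log\min\{k,\ h/\varepsilon\}.$$

*Proof.* Let $E_i$ be the event that the level-$i$ cell of $p$ is non-terminal and does not contain $p'$. Separating $p$ from $p'$ requires a grid line perpendicular to the move in a fixed interval of length $\varepsilon$. By Observation 3, being non-terminal requires a grid line parallel to the move in a fixed interval of length $h$. These two events are independent, so $\Pr[E_i]\le\varepsilon h/s_i^2$. Hence
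$$\sum_{i:\,s_i>h/128}s_i\Pr[E_i]\le C\varepsilon. \tag{3}$$
We split the expectation according to three cases for the grids. As before, $v$ is the smallest cell containing $p$ and $p'$.

*Case 1: $\rho(p)\ne\rho(p')$.* Pass through $X$, using the first claim of Lemma 11 twice. If $\rho(p)$ has level $i$, then $E_i$ holds because distinct roots are disjoint. Also $h<32s_i$, because the parent of $\rho(p)$ is terminal. The deletion of $p$ thus has expected cost at most $Cs_i$, and contributes at most $C\varepsilon$ by (3). The insertion of $p'$ is bounded in the same way, with the roles of the two points exchanged.

*Case 2: $\rho(p)=\rho(p')$ and $\operatorname{diam}v>h/4$.* The expected cost is $Z$. If $v$ has level $i+1$, then $E_i$ holds and $s_i>h/128$. Lemma 9 gives $Z\le Cs_i$, so this case contributes at most $C\varepsilon$ by (3).

*Case 3: $\rho(p)=\rho(p')$ and $\operatorname{diam}v\le h/4$.* The expected cost is again $Z$, and $v$ contains at most $k$ points of $X+p+p'$. By Lemma 10, this case contributes at most $C\varepsilon\log k$.

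Moreover, $v$ has level $i+1$ with probability at most $\min(1,\varepsilon/s_i)$. By the first bound of Lemma 9, the contribution is also at most
$$C\sum_{i:\,s_i\le h}\min(s_i,\varepsilon)\le C\varepsilon\log(h/\varepsilon). \qquad ∎$$

*Proof of Theorem 4, part 2.* Let $\Gamma$ be an optimal augmented matching. Call a pair $(p,q)\in\Gamma$ *short* if $p\in P$, $q\in Q$ and $\|p-q\|\le\mathrm{pers}(p)/8$. We transform $P$ into $Q$ in three phases:

1. Delete the points of $P$ that are not in short pairs.
2. Move each remaining point to its partner, one coordinate at a time.
3. Insert the missing points of $Q$.

A pair that is not short satisfies $\mathrm{pers}(p)+\mathrm{pers}(q)\le17\|p-q\|$, where diagonal points have persistence 0. By Lemma 11, phases 1 and 3 have expected cost at most $C\,W(P,Q)$.

During phase 2, each current point $z^*$ lies within $\mathrm{pers}(z)/8$ of its own original point $z\in P$. Consider a move of length $\varepsilon>0$ starting at $p^*$, and put $h=\mathrm{pers}(p^*)$. Then $\frac78\mathrm{pers}(p)\le h\le\frac98\mathrm{pers}(p)$ and $\varepsilon\le h/7$. If $\|z^*-p^*\|\le h/4$, then $\mathrm{pers}(z)\le\frac87\cdot\frac54h=\frac{10}7h$, and so
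$$\|z-p^*\|\le\frac h4+\frac{10h}{56}<\frac h2 .$$
The bar of $z$ therefore contains the midpoint of the bar of $p^*$. There are at most $\beta(P)$ such points $z$, so Lemma 12 applies with $k=\beta(P)+1$.

A short pair with $\delta=\|p-q\|>0$ needs at most two moves. Their lengths $\varepsilon_j$ sum to $\delta$, so $\sum_j\varepsilon_j\log(\delta/\varepsilon_j)\le\delta$. Adding the three phases gives
$$\mathbb E\,d_\lambda(P,Q)\le C\sum_{(p,q)\in\Gamma,\ p\ne q}\|p-q\|\,\log\Big(2+\min\Big\{\beta(P),\ \frac{\mathrm{pers}(p)}{\|p-q\|}\Big\}\Big).$$
The bound in terms of $\beta(P)$ follows at once. So does the bound in terms of $\Delta$, since $\mathrm{pers}(p)/\|p-q\|\le\Delta$. The bound in terms of $\mathrm{Pers}(P)$ follows from Jensen's inequality with weights $\|p-q\|/W(P,Q)$. ∎

**Remark.** Take any diagrams $P_1,\dots,P_N$ with Betti numbers at most $\beta$, and any weights $w_{ij}\ge0$. By linearity of expectation, the labels define feature tracks across the whole collection, consistent around every cycle, whose expected weighted cost is at most
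$$C\log(2+\beta)\sum_{i,j}w_{ij}W(P_i,P_j).$$
The price of consistency is thus independent of the number of diagrams.

## 4 Lower bounds

We use the following result of Gartland and Ostrovskii.

**Theorem 13 ([10, Theorem 5.2]).** *Consider the uniform distributions on $k$-point subsets of $\mathbb R^2$, with the optimal transport distance. Every embedding of this metric space into an $L_1$ space has distortion $\Omega(\log k)$.*

**Theorem 14.** *Suppose that a random labelling $\lambda$ satisfies $\mathbb E\,d_\lambda(P,Q)\le K\cdot W(P,Q)$ for all $k$-point diagrams $P$ and $Q$. Then $K=\Omega(\log k)$.*

*Proof.* For an outcome $\omega$, a label $a$ and $t\in\mathbb R$, put $F_P(\omega,a,t)=1$ if $P$ has a point labelled $a$ whose bar contains $t$. Put $F_P(\omega,a,t)=0$ otherwise.

The symmetric difference of the bars of $p$ and $q$ has length $\min\{\|p-q\|,\ \mathrm{pers}(p)+\mathrm{pers}(q)\}$. So for each $\omega$, the quantity $\sum_a\int|F_P-F_Q|\,dt$ is the cost of some augmented matching, and is at most $d_\lambda(P,Q)$. Integrating over $\omega$ gives
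$$W(P,Q)\le\|F_P-F_Q\|_{L_1}\le K\cdot W(P,Q).$$

Any finite family of $k$-point planar sets can be translated so far above the diagonal that $W=d_{\mathrm{OT}}$ on it. Hence every finite subset of the space in Theorem 13 embeds into $L_1$ with distortion $O(K)$. By the standard ultraproduct argument, the whole space embeds into an $L_1$ space with distortion $O(K)$. Now apply Theorem 13. ∎

Since a $k$-point diagram has $\beta\le k$, the dependence on $\beta$ in Theorem 4 is optimal. Theorem 5 is optimal too, because its list is itself an embedding into $L_1$.

The first moment in our bounds cannot be strengthened. This follows from the usual monodromy loop.

**Proposition 15.** *For every random labelling $\lambda$ and every $\gamma>1$, the ratio $\mathbb E[d_\lambda(P,Q)^\gamma]/W(P,Q)^\gamma$ is unbounded over pairs of distinct two-point diagrams. In particular, no deterministic labelling has a finite approximation factor.*

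*Proof.* Fix $N\ge2$. Put $c=(0,10)$, $e_j=(\cos\frac{\pi j}N,\sin\frac{\pi j}N)$ and $P_j=\{c+e_j,\ c-e_j\}$. Then $P_N=P_0$ and $W(P_j,P_{j+1})\le9/N$.

If $d_\lambda(P_j,P_{j+1})<1$, then $c+e_j$ and $c+e_{j+1}$ carry the same label. This cannot hold for all $0\le j<N$, since the two points of $P_0$ would then share a label. So $\Pr[d_\lambda(P_j,P_{j+1})\ge1]\ge1/N$ for some $j$. For this pair, the ratio is at least $N^{\gamma-1}/9^\gamma$. ∎

## 5 Concluding remarks

One random labelling provides a sparse vector for each diagram and a matching for each pair. The distance between the vectors is the cost of the matching, and the expected approximation factor is logarithmic in the Betti number, which is the best possible order.

Our results are theoretical. The constants in the proofs are large, and we have not tested whether the labelling is competitive with the modified flowtree in practice. It would also be interesting to remove the spread from the running time, and to find the best factor for sorting $k$-point sets in $\mathbb R^d$ when $d$ grows with $k$.

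## References

1. A. Andoni, P. Indyk and R. Krauthgamer. Earth mover distance over high-dimensional spaces. *SODA*, 2008.
2. A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn and T. Wagner. Scalable nearest neighbor search for optimal transport. *ICML*, 2020. arXiv:1910.04126.
3. A. Backurs and P. Indyk. Better embeddings for planar Earth-Mover Distance over sparse sets. *SoCG*, 2014.
4. D. Bate and A. L. Garcia Pulido. Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. *Mathematische Annalen*, 2024.
5. A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022. arXiv:2008.10709.
6. A. Cerri, M. Ethier and P. Frosini. A study of monodromy in the computation of multidimensional persistence. *DGCI*, 2013.
7. M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
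8. S. Chen and Y. Wang. Approximation algorithms for 1-Wasserstein distance between persistence diagrams. *SEA*, 2021. arXiv:2104.07710.
9. X. Chen, R. Jayaram, A. Levi and E. Waingarten. New streaming algorithms for high dimensional EMD and MST. *STOC*, 2022. arXiv:2111.03528.
10. C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.
11. A. Gupta and K. Lewi. The online metric matching problem for doubling metrics. *ICALP*, 2012.
12. P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
13. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49(5), 2002.
14. C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
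15. A. Meyerson, A. Nanavati and L. Poplawski. Randomized online algorithms for minimum metric bipartite matching. *SODA*, 2006.

## A Additional proofs

*Proof of Theorem 4, part 3.* To find $\rho(p)$, start at the highest level whose cells have diameter at most $h=\mathrm{pers}(p)$, and climb until the parent is terminal. The level-$i$ cell of $p$ is non-terminal with probability at most $(h/s_i)^2$, so this takes $O(1)$ expected steps. Points are then grouped by root using hashing.

The recursion stops, at the latest, when the cell diameter falls below the least nonzero distance between points of the diagram. Each point therefore lies in $O(\log(2\Delta))$ cells in which a race is run, in expectation.

A race among $m$ labels sorts and scans $256m$ clocks. These clocks are independent of the grids and of the races at higher levels. The map $T\mapsto1-e^{-T}$ makes them independent and uniform on $[0,1]$, so bucket sort takes expected time $O(m)$. Summing over all races gives $O(n\log(2\Delta))$.

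Finally, store each labelled diagram in a hash table keyed by label. The matching and its cost are then found with one lookup per point. ∎
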